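# A SHORT PROOF OF SPARSE RECOVERY BY RANDOM CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romberg showed that a signal with $S$ nonzero coefficients of random sign, in any fixed orthonormal basis of $\mathbb R^n$, can be recovered by $\ell_1$ minimization from $m\gtrsim S\log n+\log^3n$ random samples of its convolution with a random-phase pulse. We give a short proof that quotes no concentration theorem. The two hard estimates, previously drawn from Talagrand's inequality and from matrix concentration, are obtained by adding one sample at a time and applying an inequality from calculus. We also prove the companion theorem for the random demodulator, without its assumption that the support is random.

**1. Introduction.** Compressive sensing asks how few linear measurements determine a sparse signal. Let $\Psi$ be an $n\times n$ orthogonal matrix, and let $x_0=\Psi\alpha_0$, where $\alpha_0$ has $S$ nonzero entries. We observe $y=\Phi x_0\in\mathbb R^m$ and solve

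$$\min_\alpha\ \|\alpha\|_1\quad\text{subject to}\quad\Phi\Psi\alpha=y.\tag{1.1}$$

For a Gaussian matrix $\Phi$, on the order of $S\log n$ measurements suffice, whatever $\Psi$ is [10]. Romberg [17] proved that a subsampled random convolution, which can be applied with the FFT, does nearly as well. For a fixed support and random signs, (1.1) returns $\alpha_0$ with probability $1-O(n^{-1})$ once

$$m\ge C(S\log n+\log^3n).\tag{1.2}$$

His argument needs three estimates and imports a substantial theorem for each. In this paper each estimate is proved directly in a few lines.

*Coherence.* One Gaussian integral bounds both the entries of the measurement system and the norms of its rows on the support. It replaces the concentration theorem for vector-valued Rademacher sums.

*Invertibility on the support.* Only the least eigenvalue of the Gram matrix $G$ matters. Two differentiations show that each new sample shrinks $\operatorname{tr}e^{-G/\nu^2}$ on average, for a suitable scale $\nu$. This replaces the conditioning theorem of [5].

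*Correlations off the support.* Here we bound a sum $b$ of independent vectors by following $\sqrt{1+\|b\|^2}$. Concavity of the square root replaces Talagrand's inequality [18].

The rest of this section gives the model, the theorems, and their history. Section 2 notes other systems that the argument covers. The proofs are in Section 3, and the standard facts they use are listed in the appendix. Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm.

**1.1. Random Convolution.** Index times and frequencies by $\mathbb Z_n$, let $F_{\omega,t}=e^{-2\pi i\omega t/n}$, and set

$$H=n^{-1/2}F^*\operatorname{diag}(\sigma_\omega)F.$$

If $\omega=-\omega$, then $\sigma_\omega$ is a uniform random sign. For every other pair $\{\omega,-\omega\}$, $\sigma_\omega$ is uniform on the unit circle and $\sigma_{-\omega}=\overline{\sigma_\omega}$. These choices are independent. The matrix $H$ is real, and $H^TH=nI$.

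**1.2. Subsampling.** We treat both schemes of [17].

**1.2.1. Sampling at random locations.** Here $\Phi=R_\Omega H$, where $\Omega$ is a uniformly random set of $m\le n$ times and $R_\Omega$ keeps the coordinates in $\Omega$.

**1.2.2. Random demodulation.** Here $m$ divides $n$, and the times are split into consecutive blocks $B_1,\dots,B_m$ of length $n/m$. Row $k$ of $\Phi$ is $\sqrt{m/n}\sum_{t\in B_k}\epsilon_th_t$, where $h_t$ is row $t$ of $H$ and the $\epsilon_t$ are independent uniform signs.

**1.3. Main Results.** The first theorem is [17, Thm. 1.1], with an explicit constant and an arbitrary failure probability.

THEOREM 1.1. *Fix an orthogonal matrix $\Psi$, a set $\Gamma$ of $S\ge1$ indices, and $0<\delta<1$. Draw $H$, $\Omega$, and a uniform sign vector $z\in\{\pm1\}^\Gamma$ independently, and let $\Phi=R_\Omega H$. Suppose that*

$$m\ge 2\cdot10^5\,(SL+L^3),\qquad L=\log(3n^2/\delta).\tag{1.3}$$

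*Then with probability exceeding $1-\delta$, every $\alpha_0$ with support $\Gamma$ and signs $z$ is the unique solution of (1.1) for $y=\Phi\Psi\alpha_0$.*

For $\delta=1/n$ we have $L\le5\log n$, which gives (1.2). The constant has not been optimized.

THEOREM 1.2. *Theorem 1.1 also holds when $\Phi$ is the demodulated convolution of Section 1.2.2, with the $\epsilon_t$ independent of $H$ and $z$.*

Averaging over $\Gamma$ gives [17, Thm. 1.2], which is stated only for a uniformly random support. We do not revisit the restricted isometry bounds of [17].

**1.4. Relationship to previous research.** We keep the outline used in [5, 17]: the recovery criterion of Fuchs [11], the two coherence parameters, and the use of the random signs at the end. The simplification lies in the estimates that fill this outline.

The most economical later route to Theorem 1.1 that we know combines the coherence lemmas of [17] with a general theorem of Adcock, Boyer, and Brugiapaglia [1, Thm. 3.10]. Their analysis rests on the matrix Bernstein inequality and on a vector Bernstein inequality deduced from Talagrand's [1, App. C]. The golfing argument of Candès and Plan [4] allows fixed signs, but it multiplies $S\log n$ by the squared coherence. Here that costs a further $\log n$, so it does not give (1.2).

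The inequalities we prove along the way are known in stronger forms, and our methods have precedents.

- The Gaussian integral in Lemma 3.1 is standard; see [12].
- Lemma 3.4 is a case of the matrix Chernoff bound [2, 19], and its potential is that of Ahlswede and Winter [2]. For rank-one updates, calculus takes the place of the trace theorems used in those papers.
- Lemma 3.5 follows, up to constants, from [18]. Janz [13, Prop. 4.6] obtains a martingale inequality of this kind by a longer potential argument. Reducing a norm to a scalar martingale by a pathwise inequality is an idea found in Rakhlin and Sridharan [16]; see also [7, 15].
- The proof of Theorem 1.2 uses Oliveira's compensated trace exponential [14] and the method of Gaussian mixtures [6, 8].

For the demodulator, [17] uses a chaos inequality, random-support estimates from [20], and a bound on block energies [17, Lemma 3.3]. The proof of that bound treats $H\Psi$ as circulant, which it need not be. We use none of the three.

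**2. Applications.** The proofs use just two properties of $H$: that $H^TH=nI$, and that each row is subgaussian in the sense of (3.2). The blocks may be any fixed partition into sets of equal size.

Both theorems therefore hold for two-dimensional convolution with square detector pixels, as in the imaging system of [17]. The calculation in Lemma 3.2 is the same on $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. They also hold when $H$ is a Hadamard matrix with randomly signed columns, one of the systems studied in [9], since each row then consists of independent signs.

**3. Theory.** Set

$$\mu^2=5L,\qquad\nu^2=2S+4L.$$

Note that $L>2$ and $S\le e^L$. Since $\mu^2(\nu^2+\mu^4)\le135(SL+L^3)$, condition (1.3) implies

$$m\ \ge\ 1280\,\mu^2(\nu^2+\mu^4)\ \ge\ 2560\,\mu^4\nu.\tag{3.1}$$

**3.1. Coherence bounds.** Call a random vector $X\in\mathbb R^d$ *subgaussian* if

$$\mathrm E\,e^{\langle X,x\rangle}\le e^{\|x\|^2/2}\quad\text{for all }x\in\mathbb R^d.\tag{3.2}$$

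Standard Gaussian vectors are subgaussian. So are uniform sign vectors, because $\cosh a\le e^{a^2/2}$. If $X$ is subgaussian and a fixed matrix $W$ has orthonormal columns, then $W^TX$ is subgaussian.

LEMMA 3.1. *If $X\in\mathbb R^d$ is subgaussian and $v\in\mathbb R^d$ is fixed, then*

$$\mathrm P\big(\|X\|^2>2d+4L\big)\le e^{-L},\qquad\mathrm P\big(|\langle X,v\rangle|>\mu\|v\|\big)\le e^{-L}.$$

*Proof.* With $g$ an independent standard Gaussian vector,

$$\mathrm E\,e^{\|X\|^2/4}=\mathrm E\,e^{\langle X,g\rangle/\sqrt2}\le\mathrm E\,e^{\|g\|^2/4}=2^{d/2}\le e^{d/2}.$$

Markov's inequality gives the first bound. The second follows from the case $d=1$, since $2+4L\le\mu^2$. □

Let $U=H\Psi$, and let $r_t\in\mathbb R^S$ be row $t$ of $U$ restricted to $\Gamma$.

LEMMA 3.2. *Each row of $H$ is subgaussian. Consequently, except with probability at most $(n^2+n)e^{-L}$,*

$$|U_{t,\gamma}|\le\mu\quad\text{and}\quad\|r_t\|\le\nu\qquad\text{for all }t,\gamma.\tag{3.3}$$

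*Proof.* For real $x$, put $\hat x=n^{-1/2}Fx$, so that $\langle h_t,x\rangle=\sum_\omega\sigma_\omega\hat x_\omega e^{2\pi i\omega t/n}$. A frequency with $\omega=-\omega$ contributes $|\hat x_\omega|$ times a uniform sign. Any other pair contributes $2|\hat x_\omega|\cos\theta$, with $\theta$ a uniform angle. These contributions are independent, and

$$\mathrm E\,e^{2a\cos\theta}=\sum_{j\ge0}\frac{a^{2j}}{(j!)^2}\le e^{a^2}.$$

Hence $\mathrm E\,e^{\langle h_t,x\rangle}\le e^{\|\hat x\|^2/2}=e^{\|x\|^2/2}$. Now apply Lemma 3.1 to the $n^2$ entries $U_{t,\gamma}$ and the $n$ vectors $r_t$. □

We also record that $U^TU=nI$ gives, for $\gamma\notin\Gamma$,

$$\frac1n\sum_tr_tr_t^T=I,\qquad\frac1n\sum_tU_{t,\gamma}^2=1,\qquad\sum_tU_{t,\gamma}r_t=0.\tag{3.4}$$

**3.2. Sparse Recovery.** For a matrix $A$ with $n$ columns $A_\gamma$, let $A_\Gamma$ consist of the columns in $\Gamma$, and write

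$$G=A_\Gamma^TA_\Gamma,\qquad b_\gamma=A_\Gamma^TA_\gamma.$$

Both theorems reduce to one estimate for $G$ and one for $b_\gamma$.

LEMMA 3.3. *Let $A$ be random, with $(U,A)$ independent of $z$. Suppose that, conditionally on any $U$ satisfying (3.3),*

$$\mathrm P\big(\lambda_{\min}(G)\le m/4\big)\le e^{-L},\tag{3.5}$$

$$\mathrm P\big(\|b_\gamma\|>m/(4\mu)\big)\le e^{-L}\quad\text{for each }\gamma\notin\Gamma.\tag{3.6}$$

*Then with probability exceeding $1-\delta$, we have $\|\alpha_0+u\|_1>\|\alpha_0\|_1$ for every nonzero $u\in\ker A$ and every $\alpha_0$ with support $\Gamma$ and signs $z$.*

*Proof.* Outside the events in (3.5) and (3.6), $G$ is invertible and $\|G^{-1}b_\gamma\|<1/\mu$ for all $\gamma\notin\Gamma$. Condition on $(U,A)$ and apply Lemma 3.1 to $z$. Except with further probability $ne^{-L}$,

$$|\langle z,G^{-1}b_\gamma\rangle|<1\quad\text{for all }\gamma\notin\Gamma.$$

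Including Lemma 3.2, the total failure probability is at most $(n^2+3n+1)e^{-L}<\delta$.

If $Au=0$, then $u_\Gamma=-\sum_{\gamma\notin\Gamma}u_\gamma G^{-1}b_\gamma$. So a nonzero $u\in\ker A$ has a nonzero entry off $\Gamma$, and

$$\|\alpha_0+u\|_1-\|\alpha_0\|_1\ge\langle z,u_\Gamma\rangle+\sum_{\gamma\notin\Gamma}|u_\gamma|\ge\sum_{\gamma\notin\Gamma}|u_\gamma|\big(1-|\langle z,G^{-1}b_\gamma\rangle|\big)>0.\qquad\square$$

**3.3. Proof of Theorem 1.1.** The next two lemmas supply (3.5) and (3.6).

LEMMA 3.4. *Let $v_1,\dots,v_m\in\mathbb R^S$ be independent, with $\|v_k\|\le1$ and $\mathrm E\,v_kv_k^T=\kappa I$. Then*

$$\mathrm P\Big(\lambda_{\min}\Big(\sum_kv_kv_k^T\Big)\le\kappa m/4\Big)\le Se^{-\kappa m/4}.$$

*Proof.* For symmetric $M$ and $\|v\|\le1$, put $M_s=M-svv^T$ and $\varphi(s)=v^Te^{M_s}v$. Hölder's inequality in an eigenbasis of $M_s$ gives $v^Te^{\tau M_s}v\le\varphi(s)^\tau$ for $0<\tau<1$. By the differentiation rule (A.2),

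$$\frac d{ds}\operatorname{tr}e^{M_s}=-\varphi(s),\qquad\varphi'(s)=-\int_0^1\big(v^Te^{\tau M_s}v\big)\big(v^Te^{(1-\tau)M_s}v\big)\,d\tau\ge-\varphi(s).$$

Thus $\varphi(s)\ge e^{-s}\varphi(0)$ for $s\ge0$, and integrating over $[0,1]$ gives

$$\operatorname{tr}e^{M-vv^T}\le\operatorname{tr}e^M-\tfrac12v^Te^Mv.$$

For $v=v_k$ and fixed $M$, the right side has mean $(1-\kappa/2)\operatorname{tr}e^M$. Adding the vectors one at a time, we get $\mathrm E\operatorname{tr}\exp(-\sum_kv_kv_k^T)\le Se^{-\kappa m/2}$. On the event in question this trace is at least $e^{-\kappa m/4}$, so Markov's inequality finishes the proof. □

To reach (1.2), the bound for $b_\gamma$ must charge the factor $L$ to the variance in a single direction, and not to the total variance. Earlier proofs call on Talagrand's inequality for this. Below it happens because the first-order change in a smoothed norm involves only one direction.

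LEMMA 3.5. *Let $L\ge1$, and let $X_1,\dots,X_m\in\mathbb R^S$ be independent with mean zero. Suppose that, for every $k$ and every $\|\xi\|\le1$,*

$$\|X_k\|\le\frac1{2L},\qquad\mathrm E\|X_k\|^2\le\frac1m,\qquad\mathrm E\langle\xi,X_k\rangle^2\le\frac1{mL}.$$

*Then $\mathrm P\big(\|\sum_kX_k\|>5\big)\le e^{-L}$.*

*Proof.* Let $f(b)=\sqrt{1+\|b\|^2}$. Fix $b$ and put $\xi=b/f(b)$, so that $\|\xi\|\le1$. Since the square root is concave and $f\ge1$,

$$f(b+X_k)=\sqrt{f(b)^2+2\langle b,X_k\rangle+\|X_k\|^2}\le f(b)+D,\qquad D=\langle\xi,X_k\rangle+\tfrac12\|X_k\|^2.$$

We have $LD\le1$ and $D^2\le2\langle\xi,X_k\rangle^2+\frac12\|X_k\|^4$. By (A.1),

$$\mathrm E\,e^{LD}\le1+L\,\mathrm ED+L^2\,\mathrm ED^2\le1+\frac L{2m}+\frac{2L}m+\frac1{8m}\le e^{3L/m}.$$

Starting from $f(0)=1$ and adding the vectors one at a time, we get $\mathrm E\exp\big(Lf(\sum_kX_k)\big)\le e^{4L}$. Since $f(b)\ge\|b\|$, Markov's inequality finishes the proof. □

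We can now prove the theorem. As is customary, we first sample with replacement. Draw independent uniform times $t_1,\dots,t_m$, and let row $k$ of $A$ be row $t_k$ of $U$. Complete $\{t_1,\dots,t_m\}$ to a set $\Omega$ of size $m$ by adding unused times uniformly at random. By symmetry $\Omega$ is uniform, and $\ker(R_\Omega U)\subseteq\ker A$. It therefore suffices to verify the hypotheses of Lemma 3.3 for $A$.

Fix $U$ satisfying (3.3). By (3.4), Lemma 3.4 applies to $v_k=r_{t_k}/\nu$ with $\kappa=\nu^{-2}$. Here $\sum_kv_kv_k^T=G/\nu^2$, and $Se^{-m/(4\nu^2)}\le e^{-L}$ by (3.1). This proves (3.5).

For $\gamma\notin\Gamma$, put $X_k=(20\mu/m)\,U_{t_k,\gamma}\,r_{t_k}$, so that $\sum_kX_k=20\mu b_\gamma/m$. These vectors have mean zero by (3.4). For $\|\xi\|\le1$, (3.3), (3.4), and (3.1) give

$$\|X_k\|\le\frac{20\mu^2\nu}m\le\frac1{2L},\qquad\mathrm E\|X_k\|^2\le\frac{400\mu^2\nu^2}{m^2}\le\frac1m,\qquad\mathrm E\langle\xi,X_k\rangle^2\le\frac{400\mu^4}{m^2}\le\frac1{mL}.$$

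Lemma 3.5 now gives (3.6), and Theorem 1.1 is proved. □

**3.4. Proof of Theorem 1.2.** We apply Lemma 3.3 to $A=\Phi\Psi$. Fix $U$ satisfying (3.3). The rows of $A$ are then independent, but their covariances differ, so (3.5) and (3.6) need separate proofs.

Let $\rho_k$ be row $k$ of $A_\Gamma$. Then

$$Q_k:=\mathrm E\,\rho_k\rho_k^T=\frac mn\sum_{t\in B_k}r_tr_t^T,\qquad\operatorname{tr}Q_k\le\nu^2,\qquad\sum_kQ_k=mI.$$

*Proof of (3.5).* Apply (A.3) with $q=2$ to $\langle\rho_k,x\rangle$ and each coordinate of $\rho_k$. Summing over coordinates gives $\mathrm E\,\|\rho_k\|^2\rho_k\rho_k^T\preceq3\nu^2Q_k$.

Put $Y_k=(\frac12Q_k-\rho_k\rho_k^T)/(6\nu^2)$. Then $Y_k\preceq I$, and

$$\mathrm EY_k^2=\frac{\mathrm E\,\|\rho_k\|^2\rho_k\rho_k^T-\frac34Q_k^2}{36\nu^4}\preceq\frac{Q_k}{12\nu^2}=-\mathrm EY_k.$$

So $\mathrm E\,e^{Y_k}\preceq I$ by (A.1). Applying (A.4) once for each $k$ gives

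$$\mathrm E\operatorname{tr}\exp\Big(\frac{\frac m2I-G}{6\nu^2}\Big)=\mathrm E\operatorname{tr}\exp\Big(\sum_kY_k\Big)\le S.$$

Hence $\mathrm P(\lambda_{\min}(G)\le m/4)\le Se^{-m/(24\nu^2)}\le e^{-L}$.

*Proof of (3.6).* Fix $\gamma\notin\Gamma$ and put $\eta_k=A_{k,\gamma}$. Then $b_\gamma=\sum_k\eta_k\rho_k$ has mean zero by (3.4). The variances $c_k=\mathrm E\eta_k^2$ are at most $\mu^2$ and sum to $m$. Therefore

$$V:=\sum_kc_kQ_k\preceq m\mu^2I,\qquad\operatorname{tr}V\le m\nu^2.$$

We first bound $b_\gamma$ in one direction. Let $K=\{x:\max_t|\langle r_t,x\rangle|\le1/(4\mu)\}$. For $x\in K$, the numbers $s_k=(c_k\,x^TQ_kx)^{1/2}$ are at most $1/4$. Expanding the exponential and using (A.3),

$$\mathrm E\,e^{\eta_k\langle\rho_k,x\rangle}\le1+\mathrm E\,\eta_k\langle\rho_k,x\rangle+\sum_{q\ge2}2^{q-1}s_k^q\le\exp\big(\mathrm E\,\eta_k\langle\rho_k,x\rangle+4s_k^2\big).$$

Multiply over $k$. With $p(x)=\mathbf 1_K(x)\,e^{-4x^TVx}$, we obtain $p(x)\,\mathrm E\,e^{\langle b_\gamma,x\rangle}\le1$ for every $x$.

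Next we average over directions. Let $g$ be standard Gaussian in $\mathbb R^S$, put $\lambda=4\mu^2/m$, and define

$$Z(b)=\mathrm E_g\big[p(\lambda g)\,e^{\lambda\langle b,g\rangle}\big].$$

Then $\mathrm E\,Z(b_\gamma)\le1$. Since $p$ is even, the exponential may be replaced by a hyperbolic cosine, so $Z$ is nondecreasing along rays from the origin. By Markov's inequality, it remains to show that $Z(b)\ge e^L$ when $\|b\|=m/(4\mu)$, that is, when $\|\lambda b\|=\mu$.

For such $b$, shifting the Gaussian gives

$$Z(b)=e^{\mu^2/2}\,\mathrm E_g\,p(x),\qquad x=\lambda(g+\lambda b).$$

By Lemma 3.1 and (3.1), with probability at least $1-ne^{-L}\ge3/4$ we have $\max_t|\langle r_t,x\rangle|\le2\lambda\mu\nu\le1/(4\mu)$, so that $x\in K$. Also by (3.1),

$$\mathrm E_g\,4x^TVx\le4\lambda^2m(\nu^2+\mu^4)\le\mu^2/20=L/4,$$

so $4x^TVx\le L/2$ with probability at least $1/2$. Both events occur with probability at least $1/4$. Hence $Z(b)\ge\frac14e^{5L/2-L/2}\ge e^L$, which proves (3.6) and Theorem 1.2. □

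**Appendix A. Standard inequalities.**

The proof of Theorem 1.1 refers to two facts from calculus. The first is

$$e^x\le1+x+x^2\qquad(x\le1).\tag{A.1}$$

Applied to eigenvalues, it gives $e^Y\preceq I+Y+Y^2$ for symmetric $Y\preceq I$. The second is the rule for differentiating a matrix exponential, which can be checked term by term in the power series:

$$\frac d{ds}e^{M_s}=\int_0^1e^{\tau M_s}\,\frac{dM_s}{ds}\,e^{(1-\tau)M_s}\,d\tau.\tag{A.2}$$

Two more facts are used only for Theorem 1.2. If $\zeta,\zeta'$ are real linear combinations of the same independent uniform signs and $q\ge1$ is an integer, then

$$\mathrm E|\zeta\zeta'|^q\le(2q-1)!!\,\big(\mathrm E\zeta^2\;\mathrm E\zeta'^2\big)^{q/2},\qquad(2q-1)!!\le2^{q-1}q!.\tag{A.3}$$

Indeed, Cauchy–Schwarz reduces this to $\zeta=\zeta'$. No term in the expansion of $\mathrm E\zeta^{2q}$ decreases when the signs are replaced by standard Gaussians, and for Gaussians equality holds.

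Finally, the Golden–Thompson inequality [3, Sec. IX.3] states that, for real symmetric matrices $M$ and $Y$,

$$\operatorname{tr}e^{M+Y}\le\operatorname{tr}\big(e^Me^Y\big).\tag{A.4}$$
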